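# The Sample Complexity of Hierarchical Optimization-Derived Learning: Stretched-Exponential Lower Bounds for Deep Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Optimization-Derived Learning (HODL) composes a numerical operator with a spectrally normalized ReLU network, so that the resulting iteration is non-expansive. We ask whether this constraint also guarantees generalization when the width and the data distribution are arbitrary. For deep networks it gives almost no improvement over the Lipschitz property alone. For every fixed margin below $1/\sqrt2$, we construct $2^{n^{1/2-o(1)}}$ unit vectors in $\mathbb R^n$ that are shattered by spectrally normalized networks of depth $n$. At quasi-polynomial depth the number is $2^{n^\theta}$ for any fixed $\theta<1$, against $2^{O(n)}$ for all 1-Lipschitz functions. At a large fixed depth $L$ it is at least $n^{2^{L^{1/50}}}$ for large $n$. Hence no distribution-free bound based on spectral norms can be polynomial in the dimension, the depth and the logarithm of the width. The lower bounds apply to contractive HODL models and to every training algorithm. In contrast, a module with one hidden layer of any width, unrolled $K$ times, needs only $\mathrm{poly}(n,K)$ samples at fixed accuracy. The proof decodes a recursively concatenated code by non-expansive layers with almost no loss of amplitude.

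## 1 Introduction

Optimization-Derived Learning builds a deep model by repeating an optimization step that contains a trainable module. In the HODL framework of Liu et al. [1], the step is $\mathcal D=\mathcal D_{\mathtt{num}}\circ\mathcal D_{\mathtt{net}}$, and spectral normalization [2] makes the network $\mathcal D_{\mathtt{net}}$ non-expansive. Their analysis shows that unrolled training approaches the solution of the hierarchical training problem. It does not address how many examples are needed for that solution to perform well on new data.

One may hope that the same constraint answers this question. General 1-Lipschitz functions on $\mathbb R^n$ require exponentially many samples, but layerwise normalization is much more restrictive. With one hidden layer it gives a bound polynomial in $n$ at every width. We show that depth destroys this advantage, even when the depth is tiny compared with the number of points to be fitted.

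**Table 1.** Largest number of points in the unit ball of $\mathbb R^n$ shattered at a fixed margin below $1/\sqrt2$, for large $n$ and unrestricted width.

| Hidden layers | Number of points | Result |
|---|---|---|
| $1$ | $\le\mathrm{poly}(n)$ | standard; Theorem 3.2 |
| $2$ | $\le 2^{O(\sqrt n\log n)}$ | Theorem 3.2 |
| large fixed $L$ | $\ge n^{2^{L^{1/50}}}$ | Theorem 3.1 |
| $(\log n)^{44}$ | $\ge 2^{n^{1/(2\log\log n)}}$ | Theorem 3.1 |
| $n$ | $\ge 2^{n^{1/2-o(1)}}$ | Theorem 3.1 |
| $2^{(\log n)^a}$, $a>0$ fixed | $\ge 2^{n^{a/(1+a)-o(1)}}$ | Theorem 3.1 |
| any | $\le 2^{O(n)}$ | packing |

### 1.1 Related Works

Norm-based generalization bounds [3], [4], [5] supplement spectral norms with Frobenius or $(2,1)$-norms, which can grow with the width. Golowich, Rakhlin and Shamir [4] and Vardi, Shamir and Srebro [6] showed that spectral norms alone give no size-independent bound. These are the closest lower bounds to ours. They let the input dimension grow with the width, so they leave room for a bound polynomial in the dimension and the depth.

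On the approximation side, limitations of norm-constrained ReLU networks were identified in [7], [8]. Goujon [9] recently proved that these networks are nevertheless dense in the Euclidean 1-Lipschitz maps, without controlling depth or width. Murari, Furuya and Schönlieb [10] proved density for several architectures, and depth requirements are studied in [11]. Density gives exponential capacity at unlimited depth. A lower bound against $\mathrm{poly}(n,L)$ needs more: the depth must be far smaller than the number of shattered points.

Our proof borrows several classical ideas. The interpolation between two point configurations comes from the leapfrog lemma [12]. The identity that accounts for lost distances is related to incremental quadratic constraints [13] and to nonnegative factorizations of slack matrices [14]. The point set uses Reed–Solomon codes, concatenation [15], and distance amplification by grouping symbols [16].

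### 1.2 Our Contributions

- We prove the lower bounds in Table 1. The range of margins cannot be extended beyond $1/\sqrt2$. For networks of width $W$, the bounds persist up to about $\sqrt W$ points.
- We give a way to restore a signal that normalized layers have attenuated. Its depth is controlled by the attenuation and by the norm of a nonnegative factorization, with no further dependence on the number of data points.
- We show that the two kinds of depth in HODL have different statistical costs. Unrolling a one-hidden-layer module costs polynomially many samples. Deepening the module can cost stretched-exponentially many.

## 2 The Learning Framework

Norms are Euclidean or spectral, logarithms have base 2, and $\sigma$ is the coordinatewise ReLU.

### 2.1 Spectrally Normalized Networks

Let $\mathcal N_L$ be the class of maps
$$F=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,$$
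where each $A_l$ is affine with linear part of norm at most one. Widths and biases are arbitrary. If $F\in\mathcal N_L$ and $c>0$, then $cF(\cdot/c)\in\mathcal N_L$, by rescaling the biases.

Points $x_1,\dots,x_N$ are *$\gamma$-shattered* if there are thresholds $\theta_i$ such that, for every $s\in\{\pm1\}^N$, some scalar $F\in\mathcal N_L$ satisfies $s_i(F(x_i)-\theta_i)\ge\gamma$ for all $i$. We write $\mathrm{fat}_\gamma(n,L)$ for the largest such $N$ in the unit ball of $\mathbb R^n$.

Since the networks are 1-Lipschitz, shattered points are $2\gamma$-separated. Thus $\mathrm{fat}_\gamma(n,L)\le(1+1/\gamma)^n$. If $\gamma>1/\sqrt2$, the points have pairwise negative inner products, so there are at most $n+1$ of them.

### 2.2 Transformations of Finite Configurations

Let $\Phi,\Psi$ be vector-valued maps on a finite set $X$. Write $\Phi\to_L\Psi$ if $F\circ\Phi=\Psi$ for some $F\in\mathcal N_L$. We denote concatenation by $\oplus$ and the standard basis of $\mathbb R^X$ by $(e_x)$. For a pair $x,x'$, put $\Delta\Phi=\Phi(x)-\Phi(x')$. The following rules are used throughout.

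**(R1)** Transformations compose, and their depths add. Any coordinates can bypass a layer: add a large bias before $\sigma$ and subtract it afterwards. In particular, depth can be padded.

**(R2)** Suppose $\Phi_i\to_L\Psi_i$ on $X_i$. For maps $\pi_i:X\to X_i$ and numbers $c_i>0$, block-diagonal weights give
$$\textstyle\bigoplus_i c_i\,\Phi_i\circ\pi_i\ \to_L\ \bigoplus_i c_i\,\Psi_i\circ\pi_i .$$

**(R3)** If $\sum_i c_i^2\le1$, then $\Phi\to_0\bigoplus_i c_i\Phi$. Blocks can also be shrunk or discarded at depth zero.

**(R4)** If $\|\Delta\Phi\|=\|\Delta\Psi\|$ for all pairs, then $\Phi\to_0\Psi$. Indeed, congruent configurations are related by an affine map whose linear part is a partial isometry.

## 3 Theoretical Analysis

Our main result is the following.

**Theorem 3.1.** *Fix $0<\gamma<1/\sqrt2$. In each case below, for all sufficiently large $n$, there are $N$ unit vectors $x_i\in\mathbb R^n$ such that every $s\in\{\pm1\}^N$ is realized as $F(x_i)=\gamma s_i$ by some $F\in\mathcal N_L$.*

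1. *$L\ge L_0(\gamma)$ is fixed, and $N\ge n^{2^{L^{1/50}}}$.*
2. *$L\ge(\log n)^{44}$, and $\log N\ge n^{1/(2\log\log n)}$.*
3. *$a>0$ and $0<\theta<a/(1+a)$ are fixed, $L\ge2^{(\log n)^a}$, and $\log N\ge n^\theta$.*

*On any $N'$ of these points, hidden layers of width $N'(N'+1)$ suffice.*

The points are codewords with many levels of concatenation, and the network decodes one level at a time. Direct decoding loses most of the amplitude at every level. Section 3.1 shows how to recover it, Section 3.2 treats one level, and Section 3.3 composes the levels.

### 3.1 Amplitude Restoration

We begin with two lossy operations. Their losses do not depend on the sizes of the sets involved.

**Lemma 3.1.** *Let $X,Y$ be finite.*

1. *If $\|v(x)\|\le1$ on $X$, then $e_x\to_1v(x)/3$.*
2. *On $X\times Y$ we have $e_x\oplus e_y\to_1e_{(x,y)}/3$.*

*Proof.* One layer computes $|z|/2$ coordinatewise: apply $\sigma$ to $(z\oplus-z)/\sqrt2$, add the two blocks, and divide by $\sqrt2$.

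Take a large power of two $R$. A Hadamard matrix gives orthonormal families $(h_x)$ and $(h_y)$ in $\mathbb R^R$ with entries $\pm R^{-1/2}$. Let $o=R^{-1/2}(1,\dots,1)$, so that $|h_x|=o$.

(1) Put $\tilde v=\sigma(v)\oplus\sigma(-v)$. The vectors $\tilde v(x)\otimes h_x$ are orthogonal and have norm at most one. Hence $e_x\mapsto\tilde v(x)\otimes h_x$ defines a non-expansive linear map. Taking half the absolute value gives $\tilde v(x)\otimes o/2$. Removing the factor $o$, subtracting the two blocks and dividing by $\sqrt2$ gives $v(x)/(2\sqrt2)$.

(2) A non-expansive linear map sends $e_x\oplus e_y$ to $(h_x\otimes o+o\otimes h_y)/\sqrt2$. For signs $s,s'$ we have $|s+s'|=1+ss'$. Half the absolute value is therefore
$$(o\otimes o+h_x\otimes h_y)/(2\sqrt2).$$
The first term is constant, and the vectors $h_x\otimes h_y$ are orthonormal.

In both cases we finish by shrinking, since $2\sqrt2<3$. ∎

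Say that a function $k:X\times X\to\mathbb R$ has *cost at most $B$* if
$$k(x,x')=\langle f(x),g(x')\rangle$$
for entrywise nonnegative maps $f,g$ with $\|f\|^2,\|g\|^2\le B$ on $X$. Costs add under sums, by concatenation. They multiply under pointwise products, by tensoring.

For any map $\pi$ on $X$, the indicator $[\pi(x)=\pi(x')]$ has cost at most 1, by taking $f=g=e_{\pi(x)}$. The indicator $[\pi(x)\ne\pi(x')]$ has cost at most 2. To see this, let $\chi$ be a uniformly random two-coloring of $\pi(X)$, and take the elements
$$f(x)=2[\chi(\pi(x))=0],\qquad g(x)=2[\chi(\pi(x))=1]$$
of the corresponding finite-dimensional $L^2$ space.

**Proposition 3.1.** *Suppose that $\Phi\to_{L_1}\kappa e_x$ with $0<\kappa\le1$, and that*
$$k(x,x')=\|\Delta\Phi\|^2-\|\Delta\Psi\|^2$$
*has cost at most $B$, where $B\ge1$. Then for every $\eta\in(0,1)$,*
$$\Phi\to_L\sqrt{1-\eta}\,\Psi,\qquad L=L_1+1+\Big\lceil\Big(\frac{9B}{\eta\kappa^2}\Big)^2\Big\rceil .$$

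*Proof.* Since $k$ is symmetric, dividing its factors by $\sqrt2$ gives
$$k(x,x')=\langle f(x),g(x')\rangle+\langle f(x'),g(x)\rangle,\qquad\|f\oplus g\|^2\le B .$$
From $k(x,x)=0$ and nonnegativity we obtain
$$f_j(x)g_j(x)=0\ \text{ for all }j,x,\qquad\langle\Delta f,\Delta g\rangle=-k(x,x').\tag{1}$$

*Step 1: compute the factors at small amplitude.* Split $\Phi$ into $\sqrt{1-\eta}\,\Phi\oplus\sqrt\eta\,\Phi$. Apply the hypothesis and Lemma 3.1(1) to the second block. After shrinking it, we have
$$\Phi\to_{L_1+1}\sqrt{1-\eta}\,(\Phi\oplus\tau f\oplus\tau g),\qquad\tau=\frac{\kappa\sqrt\eta}{3\sqrt B}.$$
By (R2), it remains to prove $\Phi\oplus\tau f\oplus\tau g\to_D\Psi$ for $D=\lceil\tau^{-4}\rceil$.

*Step 2: one layer moves part of the way.* For $s\in[0,1]$ and $\beta>0$, define
$$\Gamma_{s,\beta}=\sqrt{1-s}\,\Phi\oplus\sqrt s\,\Psi\oplus\tau f\oplus\beta g .$$
Rotate each coordinate pair $(p,q)=(\tau f_j,\beta g_j)$ by an angle $\phi\in[0,\pi/2)$ and apply $\sigma$. Let the other coordinates bypass the layer. Since $p,q\ge0$ and $pq=0$,
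$$\sigma(p\cos\phi-q\sin\phi,\ p\sin\phi+q\cos\phi)=(p\cos\phi,\ p\sin\phi+q\cos\phi).$$
The new pair contributes $(\Delta p)^2+\cos^2\!\phi\,(\Delta q)^2+\sin2\phi\,\Delta p\,\Delta q$ to the squared distance. By (1), the sum over $j$ equals
$$\tau^2\|\Delta f\|^2+\beta^2\cos^2\!\phi\,\|\Delta g\|^2-\tau\beta\sin2\phi\,\big(\|\Delta\Phi\|^2-\|\Delta\Psi\|^2\big).$$
Rule (R4) now gives
$$\Gamma_{s,\beta}\to_1\Gamma_{s+\tau\beta\sin2\phi,\ \beta\cos\phi},\tag{2}$$
provided the new first index is at most one.

*Step 3: repeat.* Start from $(s,\beta)=(0,\tau)$. The increments of $s$ over $D$ steps sum to
$$2\tau^2\sin\phi\sum_{i=1}^D\cos^i\phi .$$
This is zero at $\phi=0$. When $\sin\phi=D^{-1/2}$, we have $\cos^D\phi=(1-1/D)^{D/2}\ge1/2$, so the sum is at least $\tau^2\sqrt D\ge1$. By continuity, some angle makes it exactly one. With this angle, all $D$ applications of (2) are valid, and the final configuration contains $\Psi$ as a block. ∎

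### 3.2 Decoding One Level

Fix $0<\eta\le1/4$ and an integer $r\ge2$, and set
$$t=\lceil\log(1/\eta)\rceil+3,\qquad w=rt,\qquad m=2w,\qquad S=\lceil m/\eta\rceil .\tag{3}$$
Then $m\ge4t\ge20$. Let $\mathbb F$ be a finite field with at least $m$ elements, and label $m$ distinct elements by $[m]$. Let $X$ be the set of polynomials over $\mathbb F$ of degree less than $w$. For $I\in[m]^t$, write $x(I)\in\mathbb F^t$ for the values of $x$ on $I$.

**Proposition 3.2.** *There are $I_1,\dots,I_S\in[m]^t$ such that*
$$\Phi(x):=S^{-1/2}\bigoplus_{i=1}^Se_{x(I_i)}\ \to_{2^{10m}}\ (1-\eta)\,e_x .$$

The depth is independent of $|\mathbb F|$, which is essential for the recursion.

*Proof.* *Choice of the tuples.* For $Z\subseteq[m]$, let $p(Z)$ be the fraction of the tuples whose entries all lie in $Z$. We require
$$p(Z)\le\eta\quad\text{whenever }|Z|\le w.\tag{4}$$
Choose the tuples independently and uniformly. For a fixed such $Z$, the count $Sp(Z)$ is binomial with mean at most $2^{-t}S\le\eta S/8$. By the Chernoff bound, it exceeds $\eta S$ with probability at most $(e/8)^{\eta S}\le(e/8)^m$. There are at most $2^m$ sets $Z$, so some choice satisfies (4).

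*Lossy decoding.* By (4), the tuples together cover more than $w$ positions. Select $w$ covered positions. Split $\Phi$ into $w$ equal copies, and keep in each copy one block that contains the corresponding position. Lemma 3.1(1) extracts the value at that position. This gives
$$\tfrac13(Sw)^{-1/2}\textstyle\bigoplus_je_{x(j)},$$
where $j$ runs over the selected positions. These $w$ values determine $x$. Apply Lemma 3.1(2) $w-1$ times, shrinking the unused blocks by $1/3$ each time. We obtain
$$\Phi\to_w\kappa e_x,\qquad\kappa=(Sw)^{-1/2}3^{-w}.$$

*Cost of restoration.* Put $\Psi(x)=\sqrt{1-\eta}\,e_x$ and $Z(x,x')=\{j:x(j)=x'(j)\}$. Then $\langle\Phi(x),\Phi(x')\rangle=p(Z(x,x'))$. Distinct polynomials agree at fewer than $w$ positions. By (4), for all pairs, including equal ones,
$$\|\Delta\Phi\|^2-\|\Delta\Psi\|^2=2\big(\eta-p(Z(x,x'))\big)_+ .$$
The right-hand side equals
$$\sum_{Z\subseteq[m]}2(\eta-p(Z))_+\prod_{j\in Z}[x(j)=x'(j)]\prod_{j\notin Z}[x(j)\ne x'(j)] .$$
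Every coefficient lies in $[0,1]$, so the cost is at most $B=\sum_Z2^{m-|Z|}=3^m$.

Proposition 3.1 now gives the output $(1-\eta)e_x$. For the depth, $Sw\le m^2/\eta$ and $m\ge20$ imply
$$\frac{9B}{\eta\kappa^2}\le\frac{9m^2\,9^m}{\eta^2}\le\frac{16^m}{\eta^2}.$$
Also $\eta^{-4}\le2^{4t}\le2^m$. The depth is thus at most $w+1+2^{9m}\le2^{10m}$. ∎

### 3.3 Recursive Construction

*Proof of Theorem 3.1.* Put $\varepsilon=\min\{1/2,\,1-\sqrt2\gamma\}$. Take integers $J\ge1$ and $r\ge2$, set $\eta=\varepsilon/(J+1)$, and define $t,w,m,S$ by (3). Take an integer $d$ with $2^d\ge m$.

*The points.* Let $X_j=\{0,1\}^{tdr^j}$ for $0\le j\le J$. For $j\ge1$, let $\mathbb F_j$ be the field with $2^{dr^{j-1}}$ elements. Identify $X_j$ with the polynomials of degree less than $w$ over $\mathbb F_j$, and identify $\mathbb F_j^t$ with $X_{j-1}$. Using the tuples of Proposition 3.2, define
$$E_0(x)=e_x,\qquad E_j(x)=S^{-1/2}\bigoplus_{i=1}^SE_{j-1}(x(I_i)).$$
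Each $E_j(x)$ is a unit vector of dimension $2^{td}S^j$.

*Decoding.* We claim that $E_j\to_{j2^{10m}}(1-\eta)^je_x$. This is trivial for $j=0$. For the inductive step, apply the claim for $j-1$ to all $S$ blocks in parallel, using (R2). The result is $(1-\eta)^{j-1}\Phi$, and Proposition 3.2 completes the step.

*Labeling.* Given $s:X_J\to\{\pm1\}$, apply Proposition 3.1 to $\Phi=e_x$ and $\Psi=s(x)/\sqrt2$, with $\kappa=1$ and $L_1=0$. Here
$$k(x,x')=2[x\ne x']\,[s(x)=s(x')]$$
has cost at most 4. The depth needed is $1+\lceil(36/\eta)^2\rceil\le2^{10m}$.

Composing the two networks gives $s(x)$ with amplitude at least
$$(1-\eta)^{J+1}/\sqrt2\ \ge\ (1-\varepsilon)/\sqrt2\ \ge\ \gamma,$$
which we shrink to $\gamma$. Since $J+1\le2^m$ and $S\le m2^t$, the construction satisfies
$$\log N=td\,r^J,\qquad\log(\text{dimension})\le td+J(t+\log m),\qquad\text{depth}\le2^{11m}.\tag{5}$$
Both dimension and depth can be padded.

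*Case (1).* Take $r=2$ and $J=\lceil L^{1/50}\rceil+2$. The depth is at most
$$2^{44t}\le\big(16(J+1)/\varepsilon\big)^{44},\tag{6}$$
which is at most $L$ once $L\ge L_0(\gamma)$. Take $d=\lfloor\log n/(2t)\rfloor$. For large $n$ we have $2^d\ge m$, the dimension is $O(\sqrt n)$, and $td\ge\frac14\log n$. Hence $\log N\ge2^{L^{1/50}}\log n$.

*Case (2).* Take $r=2$, $J=\lceil\log n/(2\log\log n)\rceil$ and $d=\lceil\log m\rceil$. Then $t+\log m=(1+o(1))\log\log n$, so the dimension is at most $n^{1/2+o(1)}$. By (6), the depth is at most $(\log n)^{44}$ for large $n$. Finally, $\log N\ge2^J\ge n^{1/(2\log\log n)}$.

*Case (3).* Take
$$r=\Big\lfloor\frac{(\log n)^a}{(\log\log n)^2}\Big\rfloor,\qquad J=\Big\lceil\frac{\theta\log n}{\log r}\Big\rceil,\qquad d=\lceil\log m\rceil .$$
Then $t=(1+o(1))\log\log n$, while $\log r$ and $\log m$ are both $(a+o(1))\log\log n$. By (5), the dimension is at most $n^{\theta(1+a)/a+o(1)}\le n$. Moreover $11m=o((\log n)^a)$ and $\log N\ge r^J\ge n^\theta$.

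*Width.* Consider one hidden layer on $N'$ points, and let $z_j\in\mathbb R^{N'}$ list the preactivations of neuron $j$. The pairs
$$\big(z_jz_j^\top,\ \sigma(z_j)\sigma(z_j)^\top\big)$$
lie in a space of dimension $N'(N'+1)$. By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $N'(N'+1)$ of them, with coefficients $\lambda_j$.

Keep these neurons and scale their preactivations by $\sqrt{\lambda_j}$. The Gram matrices of the data before and after $\sigma$ are unchanged. By (R4), the new layer can replace the old one, with the two connecting maps absorbed into the adjacent affine maps. Repeat this for every layer. ∎

### 3.4 Upper Bounds for Shallow Networks

The next lemma is a standard consequence of the Maurey–Barron sampling argument [17].

**Lemma 3.2.** *Let $R\ge1\ge\delta>0$ and $p\le n$. The maps $F:\mathbb R^n\to\mathbb R^p$ in $\mathcal N_1$ with $\|F(0)\|\le R$ have a uniform $\delta$-cover on the ball of radius $R$, whose log-cardinality is $O(n^4R^2\delta^{-2}\log(2nR/\delta))$.*

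*Proof.* Up to a constant, an output coordinate has the form $\sum_jv_j\sigma(\langle w_j,u\rangle+c_j)$. The first weight matrix has Frobenius norm at most $\sqrt n$, so $\sum_j|v_j|\|w_j\|\le\sqrt n$. On the ball we can therefore write $F_i-F_i(0)=\sqrt n\,\mathbb E\psi$. Here the random function $\psi$ is zero or has the form
$$\pm\big(\sigma(\langle\hat w,\cdot\rangle+c)-\sigma(c)\big),\qquad\|\hat w\|=1,\quad|c|\le R .$$
The restriction on $c$ is harmless, because clipping $c$ does not change the function on the ball.

By symmetrization and contraction, an average of $q$ independent copies approximates $\mathbb E\psi$ with expected uniform error at most $4R/\sqrt q$. Thus $q=O(n^2R^2/\delta^2)$ copies per coordinate give vector error $\delta/2$. Rounding $F(0)$ and the $O(n^2q)$ parameters to a polynomially fine grid proves the bound. ∎

**Theorem 3.2.** *For $n\ge2$ and $0<\gamma\le1$,*
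$$\mathrm{fat}_\gamma(n,1)\le(n/\gamma)^{O(1)},\qquad\mathrm{fat}_\gamma(n,2)\le2^{O(\gamma^{-1}\sqrt n\log n)} .$$

*Proof.* For one hidden layer, consider the labelings with $s_1=1$ and $s_2=-1$. They give $2^{N-2}$ functions that are $2\gamma$-separated in the uniform norm. Shattering forces $|\theta_1-\theta_2|\le2$, so their values at zero lie in an interval of length at most 4. After a common shift, Lemma 3.2 gives the first bound.

Now let $X$ be shattered by two hidden layers. Let $\bar x$ and $\Sigma$ be its mean and covariance. By Markov's inequality, at least half of $X$ lies in
$$X'=\{x\in X:(x-\bar x)^\top\Sigma^{+}(x-\bar x)\le2n\}.$$
Write a network as $G\circ H$, where $G\in\mathcal N_1$ and $H_j(x)=\sigma(\langle w_j,x\rangle+c_j)$. Put $\nu_j^2=w_j^\top\Sigma w_j$. Then $\sum_j\nu_j^2\le\operatorname{tr}\Sigma\le1$, and $|\langle w_j,x-\bar x\rangle|\le\sqrt{2n}\,\nu_j$ on $X'$.

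Jackson's theorem approximates a 1-Lipschitz function on $[-\rho,\rho]$ within $O(\rho/q)$ by a polynomial of degree $q$. With $q=O(\sqrt n/\gamma)$, we approximate each $H_j$ within $\gamma\nu_j/4$ on $X'$. The resulting polynomial map $P$ satisfies $\|P-H\|\le\gamma/4$ there.

The polynomials of degree at most $q$, restricted to $X'$, form a space of dimension $D\le(n+1)^q$. Choose interpolation nodes $x_1,\dots,x_D$ that maximize the absolute determinant. The Lagrange functions $\varphi=(\varphi_1,\dots,\varphi_D)$ are then bounded by one, and they do not depend on the network. We have
$$P(x)=P(x_1)+Q\varphi(x),$$
where the columns $P(x_i)-P(x_1)$ of $Q$ have norm at most 3.

The map $z\mapsto G(P(x_1)+\sqrt D\,Qz)/(3D)$ belongs to $\mathcal N_1$. Hence $\mathcal N_1$ shatters the points $\varphi(x)/\sqrt D$, $x\in X'$, with margin $\gamma/(4D)$. The first bound gives $|X'|\le(2D/\gamma)^{O(1)}$. ∎

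## 4 Applications to HODL

Given an observation $\mathbf b$, HODL predicts by the iteration
$$\mathbf u^0=0,\qquad\mathbf u^{k+1}=(1-\alpha)\mathbf u^k+\alpha\,\mathcal D_{\mathtt{num}}\big(\mathcal D_{\mathtt{net}}(\mathbf u^k);\mathbf b\big),\qquad\alpha\in(0,1).$$
We use the plain iteration for prediction because the aggregated iteration of [1] involves the loss, and hence the target $\mathbf y$. The risk of a predictor $\mathbf u$ is $\mathbb E\min\{1,\|\mathbf u(\mathbf b)-\mathbf y\|^2\}$.

**Assumption 4.1.** The operator $\mathcal D_{\mathtt{num}}(\cdot;\mathbf b)$ is fixed and non-expansive on $\mathbb R^n$, with $\|\mathcal D_{\mathtt{num}}(0;\mathbf b)\|\le1$. The learned module is any $\mathcal D_{\mathtt{net}}\in\mathcal N_L$ with $\|\mathcal D_{\mathtt{net}}(0)\|\le1$.

**Theorem 4.1.** *Suppose Assumption 4.1 holds.*

1. *Let $L=1$ and $0<\epsilon<1$. For every distribution, $O(n^4K^4\epsilon^{-4}\log(2nK/\epsilon))$ samples make the expected uniform deviation between the empirical and true risks of $\mathbf u^K$ at most $\epsilon$. If $\mathcal D_{\mathtt{num}}$ is a $\rho$-contraction, the same holds for the fixed point, with $1/(1-\rho)$ in place of $K$.*
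2. *Let $L,N$ be as in Theorem 3.1 for dimension $n-1$ and $\gamma=1/2$. Let $\mathcal D_{\mathtt{num}}(\mathbf v;\mathbf b)=(\mathbf v+\mathbf b)/2$. For every learning algorithm that uses at most $N/2$ samples, there is a distribution on which some HODL fixed-point predictor has risk zero, while the algorithm has expected risk at least $1/128$.*

The operator in part (2) is a gradient step for $\frac12\|\mathbf v-\mathbf b\|^2$. The composed operator is a $1/2$-contraction in the identity metric, so the lower bound is not caused by slow or unstable inner iterations.

*Proof.* (1) Non-expansiveness gives $\|\mathbf u^k\|\le2k$. If two admissible modules differ by at most $\delta$ on the ball of radius $2K$, their $K$-th iterates differ by at most $K\delta$. The loss is 2-Lipschitz and takes values in $[0,1]$.

Apply Lemma 3.2 with $R=2K$ and $\delta$ a small constant multiple of $\epsilon/K$. Doubling $\delta$ lets us choose the cover inside the class. Hoeffding's maximal inequality then gives the claim. For fixed points, the corresponding radius and sensitivity are at most $2/(1-\rho)$ and $\delta/(1-\rho)$.

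(2) For a sign vector $s$, let $F_s$ be the network from Theorem 3.1. On $\mathbb R^{n-1}\times\mathbb R$, define
$$\mathcal D_{\mathtt{net}}(u',u'')=\big(0,\ \tfrac12F_s(2u')\big).$$
This module satisfies Assumption 4.1, since $|F_s(0)|\le3/2$. For $\mathbf b_i=(x_i,0)$, the unique fixed point is $\mathbf y_i=(x_i/2,\ s_i/8)$. Take the uniform distribution on these $N$ pairs, and draw $s$ uniformly at random.

A test index is absent from the sample with probability at least $1/2$. Its sign is then independent of the algorithm's output. The two possible targets are at distance $1/4$, so any prediction has average loss at least $1/64$. The risk averaged over $s$ is therefore at least $1/128$, and some $s$ attains this bound. ∎

## 5 Extensions to Other Learning Tasks

**Margin bounds.** By the last statement of Theorem 3.1, networks of width $W$ shatter $\min\{N,\lfloor\sqrt W\rfloor-1\}$ points. Thus a distribution-free sample bound that uses only spectral norms, dimension, depth and width must grow polynomially in $W$. At depth $n$, this remains true up to $W=2^{n^{1/2-o(1)}}$.

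**Adversarial learning.** Let $\mu$ be uniform on the points of Theorem 3.1, and let $\hat\mu$ be the empirical measure of at most $N/2$ samples. Label the sampled points $-\gamma$ and the others $+\gamma$. This gives
$$\sup_{F\in\mathcal N_L}\big(\mathbb E_\mu F-\mathbb E_{\hat\mu}F\big)\ge\gamma .$$
A spectrally normalized discriminator of depth $n$ and unrestricted width can therefore separate a distribution from $2^{n^{1/2-o(1)}}$ of its own samples by a constant.

**Other activations.** A MaxMin layer [7] simulates a ReLU layer by pairing each coordinate with zero. The lower bounds hold for spectrally normalized MaxMin networks with the same depth and twice the width.

## 6 Conclusions

Spectral normalization makes the HODL iteration non-expansive at every depth, but its statistical effect depends on where the depth is placed. Repeating a one-hidden-layer module preserves polynomial sample complexity. A module of quasi-polynomial depth and unrestricted width can require $2^{n^\theta}$ samples for any fixed $\theta<1$.

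These lower bounds concern worst-case distributions, and we have not determined the exact dependence on depth. We do not know whether $\mathrm{fat}_\gamma(n,L)$ is polynomial in $n$ for each fixed $L\ge2$. If it is, Theorem 3.1 shows that the degree is at least $2^{L^{1/50}}$ for large $L$. We also do not know whether polynomial depth can shatter $2^{\Omega(n)}$ points.
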